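# The Price of the Threshold in Hybrid Q-CSMA: Backlog Lower Bounds for Every Heuristic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid Q-CSMA algorithm of Ni, Tan and Srikant schedules the links whose queues exceed a threshold $q_0$ by Glauber dynamics, and leaves the other links to a heuristic. Under a time-scale separation assumption it is throughput-optimal for every heuristic, and one may hope that a large threshold lets it inherit the delay of a good one. We show that no choice of heuristic guarantees this. Consider Bernoulli arrivals, the weights $\log(\alpha q)$ and the same assumption. Over networks with load at most $\rho$ and at most $\kappa$ simultaneous transmissions, the worst-case mean steady-state backlog is $q_0^{\Theta(\rho\kappa/(1-\rho))}$ when $\kappa$ is large and $q_0\to\infty$. This holds at every load $\rho\in(0,1)$, with absolute constants, even for centralized heuristics that know the arrival rates. On the same networks, Q-CSMA alone and a simple heuristic alone both have finite mean backlog. We also study the protocol without time-scale separation, on a 34-link network at load $1-\epsilon$ with $\epsilon$ small. With weights $\log(\alpha q)$ it is unstable for every threshold and every heuristic. With weights $\log\log(q+e)$, any steady state has backlog at least $q_0^{\Omega(1/\epsilon)}$ with high probability as $q_0\to\infty$.

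## I. Introduction

A scheduling algorithm for a wireless network should keep the queues stable whenever this is possible, and it should keep them short. Maximum weight scheduling meets the first goal [2], but it is centralized. CSMA algorithms meet it in a distributed way [3]–[5], but their queues can be very long. Heuristics such as greedy maximal scheduling often give short queues, but are not throughput-optimal in general.

Ni, Tan and Srikant [1] proposed to combine the last two approaches. In their *hybrid Q-CSMA* algorithm, links with more than $q_0$ packets run a parallel Glauber dynamics, and a greedy heuristic then fills in the schedule with other links. They proved throughput-optimality under a time-scale separation assumption, and observed that the proof works for any heuristic. Their evidence for low delay comes from simulations. Their proof takes effect only when some link weight exceeds the threshold weight by a factor of order $n/(1-\rho)$, where $n$ is the number of links and $\rho$ is the load. For their weights $\log(\alpha q)$, this is a queue of length $q_0^{\Theta(n/(1-\rho))}$.

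It is natural to suspect that this is an artifact of the proof. If the heuristic alone keeps the queues short, a large threshold should rarely be reached. We show that the suspicion is wrong.

Under the assumption and the weights of [1], we first bound the mean backlog by $q_0^{\max\{1,\rho\kappa/(1-\rho)\}+o(1)}$, where $\kappa$ is the largest size of a schedule (Proposition 1). For every $\rho$ and all large $\kappa$, we then construct a network on which every heuristic loses this much for large $q_0$, up to a constant factor in the exponent (Proposition 3). The factor is at most 500, and it tends to 1 as $\rho\to0$. These networks have $O(\kappa)$ links, so the order $n/(1-\rho)$ is also attained near capacity. Finally, we drop the time-scale separation assumption and prove lower bounds near capacity on one explicit network (Proposition 4).

Several limits on the delay of CSMA are known. Shah, Tse and Tsitsiklis [6] gave a complexity-theoretic obstruction to low delay on general graphs. Bouman, Borst and van Leeuwaarden [7] proved heavy-traffic lower bounds for fixed-rate and queue-based CSMA. On the positive side, low delay is achievable at small loads on bounded-degree graphs [8], and on geometric networks by a modified protocol [9].

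The closest work to Proposition 4 is that of Ghaderi, Borst and Whiting [10]. They proved that superlinear activation odds can destabilize a six-node network, and argued that any positive power can do so on larger networks. We borrow their idea of a long-lived wasteful schedule. None of these works allows a second scheduler to serve the short queues, and we know of no earlier lower bound for the hybrid algorithm.

The second scheduler is the main difficulty. It can serve links ahead of time, and so influence which links later cross the threshold. We build networks in which the links above the threshold almost always choose a schedule that is inefficient but nearly maximal. The heuristic then has no room to act, and most queues stay at or above $q_0$. Just above the threshold the rule behaves like maximum-size scheduling, which is known to lose throughput [11]. The construction layers sparse random hypergraphs of the kind introduced by Erdős and Hajnal [12].

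Section II describes the model and Section III proves the upper bound. Section IV gives the basic construction, and Section V derives the matching lower bound. Section VI treats the protocol without time-scale separation, and Section VII concludes.

## II. Network Model

A network is a set $E$ of $n$ links with a symmetric conflict relation. A set of links is *feasible* if no two of them conflict. We write $\mathcal M$ for the family of feasible sets.

In slot $t$ a schedule $\mathbf x(t)\in\mathcal M$ is chosen, and each nonempty link in it *transmits* one packet. Then link $i$ receives $A_i(t)$ packets, where the $A_i(t)$ are independent Bernoulli variables with means $\lambda_i$. Thus
$$q_i(t+1)=(q_i(t)-x_i(t))^++A_i(t).$$
The *load* is at most $\rho$ if $\boldsymbol\lambda\in\rho\,Co(\mathcal M)$. The *backlog* is $\sum_iq_i$. By Little's law, mean backlog is proportional to mean delay.

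Fix an integer threshold $q_0\ge1$ and let $L(t)=\{i:q_i(t)>q_0\}$.

---

**Hybrid Algorithm (in Time Slot $t$)**

1. The Q-CSMA procedure selects a feasible set $\mathbf y(t)\subseteq L(t)$.
2. The heuristic extends $\mathbf y(t)$ to a feasible set $\mathbf x(t)$ by adding links outside $L(t)$.

---

The heuristic is arbitrary. It may be centralized and randomized, and it may use $\boldsymbol\lambda$, $\mathbf y(t)$ and the entire past. It cannot see future arrivals or future random choices.

In Sections III–V the weights are $w_i=\log(\alpha q_i)$, with $\alpha>0$ fixed. We put $w_0=\log(\alpha q_0)$ and $w(I)=\sum_{i\in I}w_i$. As in [1], we make the following assumption in those sections.

**Time-scale separation.** *Given the past, $\mathbf y(t)$ equals each feasible $I\subseteq L(t)$ with probability proportional to $e^{w(I)}$.*

Let $w^*(t)$ be the largest weight of a feasible subset of $L(t)$. Call a slot *regular* if $w(\mathbf y(t))\ge w^*(t)-\sqrt{w_0}$. Given any past,
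$$\Pr\{\text{slot }t\text{ is irregular}\}\le2^ne^{-\sqrt{w_0}}.\tag{1}$$

A *steady state* is a stationary process that obeys these rules. Unless stated otherwise, asymptotic notation refers to $q_0\to\infty$ with the network fixed. It is uniform over heuristics and steady states.

We use two general facts about steady states. The second is an exponential drift argument in the style of Hajek [13]. Both are proved in Appendix A.

**Lemma 1.** *In a steady state, link $i$ transmits with probability $\lambda_i$. For each integer $l\ge1$,*
$$\Pr\{i\text{ transmits},\ q_i\ge l\}\le\lambda_i\Pr\{q_i\ge l-1\}.$$

**Lemma 2.** *Let $U$ be a function of the queue lengths that changes by at most $J$ per slot. Let $v_1+J\le v_2$ and $\gamma,\xi,p>0$. Suppose that, given any past:*

*(i) $\mathbb E\,e^{-\gamma(U(t+T)-U(t))}\le1-\xi$ whenever $v_1<U(t)\le v_2$;*

*(ii) if $U(t)\le v_1$, then $U$ exceeds $v_1$ within $s$ slots with probability at least $p$.*

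*Then in every steady state*
$$\Pr\{U\le v_1\}\le\frac{s}{p\,\xi}\,e^{-\gamma(v_2-v_1-J(T+1))}.$$

## III. An Upper Bound on the Backlog

We begin with a quantitative form of the throughput-optimality result in [1, Section V].

**Proposition 1.** *Assume time-scale separation and the weights $\log(\alpha q)$. Suppose that the load is at most $\rho<1$ and that feasible sets have at most $\kappa$ links. Then every steady state satisfies*
$$\mathbb E\sum_iq_i\le q_0^{\max\{1,\ \rho\kappa/(1-\rho)\}+o(1)}.$$

*Proof.* Let $\phi(q)=\log(1+\alpha q)$ and $\Phi=\sum_i\sum_{l=1}^{q_i}\phi(l)$. For $\alpha q_0\ge1$ we have
$$\phi(q_i+1)\le w_i\mathbf 1\{i\in L\}+w_0+\log2+\alpha .$$
So the arrivals add at most $\rho(w^*+\kappa w_0)+O(1)$ to $\Phi$ on average.

The transmissions remove at least $w(\mathbf y)$. The mean of $w(\mathbf y)$ is the logarithm of the partition function minus the entropy of $\mathbf y$, so it is at least $w^*-n\log2$. Hence
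$$\mathbb E[\Delta\Phi\mid\text{past}]\le-(1-\rho)w^*+\rho\kappa w_0+O(1).\tag{2}$$

Let $Q=Cq_0^{\max\{1,\rho\kappa/(1-\rho)\}}$ with $C$ a large constant. The right side of (2) is at most $-1$ when $q_{\max}\ge Q$, and it is always $O(w_0)$. Also $|\Delta\Phi|\le n\phi(q_{\max}+1)$. Treating the cases $q_{\max}\ge Q$ and $q_{\max}<Q$ separately, we get
$$\mathbb E[\Delta(\Phi^2)\mid\text{past}]\le-\sum_iq_i+O(Q\log^2Q).$$
Given the initial state, the mean backlog averaged over $T$ slots is therefore at most $\Phi(0)^2/T+O(Q\log^2Q)$. In a steady state, truncate the backlog at a finite level, let $T\to\infty$, and then remove the truncation. ∎

The same drift shows that a steady state exists for every time-homogeneous heuristic with finite memory.

**Remark 1.** Each component of the hybrid can do well by itself. For pure Q-CSMA, (2) holds without the term $\rho\kappa w_0$, so the mean backlog is finite. For the heuristic, take the rule that draws an independent random schedule with mean $\boldsymbol\lambda/\rho$ in each slot. Used alone, it makes each link a Geo/Geo/1 queue with mean length at most $\rho/(1-\rho)$.

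## IV. The Basic Construction

### A. The Block Network

We need a set system in which large blocks exist, but small blocks are far more plentiful. A *$j$-block* is a block with $j$ elements. The next lemma is proved in Appendix B.

**Lemma 3.** *For every $k\ge3$ there are constants $1=d_k\le d_{k-1}\le\dots\le d_2$ with the following property. Put $\delta_j=k^{-9}/d_{j+1}$ for $2\le j<k$. For every large multiple $N$ of $k$, a set $R$ of size $N$ carries blocks of sizes $2,\dots,k$ such that:*

*(a) the $k$-blocks partition $R$;*

*(b) if every two elements of a set lie in a common block, then the whole set lies in one block;*

*(c) each element lies in at most $d_j$ blocks of size $j$;*

*(d) for $2\le j<k$, every set of at least $\delta_jN$ elements contains a $j$-block.*

Note that $\delta_j$ is nondecreasing in $j$. Fix $\beta\in(0,1)$, $\eta\in(0,1/10]$ and an integer $k\ge100/(\beta\eta^3)$. Take $N$ as in Lemma 3, with $\delta_2N\ge10k^2$. Set
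$$\mu=\beta k,\qquad b=\lfloor(1-3\eta)\mu\rfloor .$$

The *block network* $\Gamma$ consists of the *rim* $R$ and a *center* $c$. Two rim links conflict unless they lie in a common block, and the center conflicts with every rim link. By (b), the feasible sets of rim links are the subsets of blocks. Each rim link has arrival rate $\lambda=\mu/N$, and the center has rate $\eta$. By (a), the load is at most $\beta+\eta$.

We allow $\Gamma$ to be part of a larger network, provided that each outside link conflicts with all of $\Gamma$ or with none of it. If a slot is regular and $\mathbf x$ meets $\Gamma$, then no link of $\mathbf y\setminus\Gamma$ conflicts with $\Gamma$. Hence
$$w(\mathbf y\cap\Gamma)\ge w(I)-\sqrt{w_0}\quad\text{for all feasible }I\subseteq L\cap\Gamma.\tag{3}$$

Let $\ell(t)=|L(t)\cap R|$. A $b$-block inside $L$ has weight at least $bw_0$. So (3) and (d) show, for large $q_0$, that
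$$\text{if slot }t\text{ is regular, }\ q_c(t)\le2q_0^{b-1}\ \text{ and }\ c\in\mathbf x(t),\ \text{ then }\ \ell(t)<\delta_bN.\tag{4}$$

### B. Starvation of the Center

**Lemma 4.** *Let $T=\lceil q_0^{1+1/(4k)}\rceil$. There is $c_0>0$, depending only on $\Gamma$, such that the following holds for large $q_0$. For every heuristic and every past with $q_0^2\le q_c(0)\le q_0^{b-1}$,*
$$\Pr\{q_c(T)\ge q_c(0)+\eta T/2\}\ge1-e^{-c_0T}.$$

*Proof.* We consider slots $0,\dots,T-1$. Throughout them, $q_0^2/2\le q_c\le2q_0^{b-1}$. We say *whp* if an event fails with probability $e^{-\Omega(T)}$. Each such claim follows from the Azuma–Hoeffding inequality with increments bounded in terms of $\Gamma$, and the number of claims depends only on $\Gamma$.

Whp, at most $T/(4k)$ slots are irregular, by (1). Whp, the center receives at least $3\eta T/4$ packets and each rim link receives at most $2\lambda T$. It remains to show that the center is scheduled at most $\eta T/4$ times.

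For $3\le j\le k$, call slot $t$ *$j$-sparse* if $\ell(t)<2\delta_{j-1}N$. Define two sets:

- $S_j$ consists of the $\lceil\delta_{j-1}N\rceil$ rim links with the longest queues at time 0.
- $S_j'$ is $L\cap R$ at the first $j$-sparse slot, and is empty if there is no such slot.

Let $Z$ be the union, over $j\ge3$, of the $j$-blocks that meet $S_j\cup S_j'$. By (c),
$$|Z|\le\sum_j4\delta_{j-1}N\cdot kd_j\le4k^{-7}N .$$
The set $Z$ is random, but none of the martingales below depends on it.

Call a slot *local* if $\mathbf x\cap R\subseteq Z$. In any other slot, choose a block $B(t)\supseteq\mathbf x(t)\cap R$ and let $j(t)$ be its size. If $j(t)=j\ge3$, then $B(t)$ misses $S_j\cup S_j'$.

A slot is *bad* if it is irregular, or if it is non-local and $j(t)$-sparse with $j(t)\ge3$. A slot that is neither local nor bad is *normal*.

*Step 1: whp at most $T/(2k)$ slots are bad.*

Regard link $i$ as holding $(q_i-q_0)^+$ *excess packets*, which it sends in order of arrival. Fix $j\ge3$, and consider a regular bad slot $t$ with $j(t)=j$.

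A link that still holds an excess packet from time 0 has been in $L$ ever since, so it belongs to $S_j'$. Hence no link of $B(t)$ holds such a packet, and all queues in $B(t)$ are at most $q_0+T$. Applying (3) with $I=\{c\}$ gives $|\mathbf y\cap R|\ge2$. So the slot sends at least two excess packets that arrived after time 0, from links of one $j$-block.

Divide time into frames of $\tau=\lceil32k^2\delta_{j-1}N\rceil$ slots. Let $P_f$ count the unordered pairs of rim arrivals in frame $f$ that occur at the same link or at two links of one $j$-block. The $P_f$ are independent and bounded, and
$$\mathbb EP_f\le\tfrac12Nkd_j(\lambda\tau)^2 .$$

If two of the packets sent arrived in the current frame $f$, charge the slot to that pair. At most $P_f$ slots are charged to frame $f$ in this way.

Otherwise, charge the slot to a packet that it sends and that arrived in an earlier frame $f$. This packet was still waiting at the start of the first $j$-sparse slot after frame $f$. So all packets of frame $f$ that are charged belong to one set of fewer than $2\delta_{j-1}N$ links. Since $a\le1+\binom a2$ for integers $a\ge0$, these links received at most $2\delta_{j-1}N+P_f$ packets in frame $f$.

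The number of slots under consideration is thus at most $\sum_f(2\delta_{j-1}N+2P_f)$. Each term has mean at most
$$\tau\Big(\frac1{16k^2}+\frac{kd_j\mu^2\tau}{N}\Big)\le\tau\Big(\frac1{16k^2}+\frac{33}{k^4}\Big)\le\frac{\tau}{8k^2}.$$
Summing over $j$, whp at most $T/(4k)$ regular slots are bad. Adding the irregular slots proves the claim.

*Step 2: in a normal slot the heuristic adds at most one rim link.*

Write $j=j(t)$. It suffices to show that $|\mathbf y\cap R|\ge j-1$. For $j=2$ this follows from (3) with $I=\{c\}$.

Let $j\ge3$. Let $m$ be the shortest initial queue in $S_j$, and put $m'=\max\{q_0,m-T\}$. Then $L(t)$ contains a $(j-1)$-block whose queues are all at least $m'$. To see this, apply (d) to $S_j$ if $m-T>q_0$. Otherwise apply it to $L(t)\cap R$, which is large enough because the slot is not $j$-sparse.

Since $B(t)$ misses $S_j$, its queues are at most $m+T\le3m'T/q_0$. Put $w'=\log(\alpha m')\ge w_0$. For large $q_0$, each link of $B(t)$ has weight at most $w'+w_0/(2k)$. If $|\mathbf y\cap R|\le j-2$, then
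$$w(\mathbf y\cap\Gamma)\le(j-2)w'+w_0/2\le(j-1)w'-w_0/2 ,$$
which contradicts (3).

*Step 3: few queues fall below the threshold.*

Let $T_i$ count the slots that begin with $q_i<q_0$. Let $F_i$ count the slots in which the heuristic adds link $i$.

The quantity $(q_0-q_i)^+$ is at most $q_0$ initially. It rises only when the heuristic adds $i$, and then by at most one. It falls by one with each arrival in the $T_i$ slots. Whp there are at least $\lambda T_i-T/(4N)$ such arrivals, so
$$\lambda T_i\le q_0+F_i+T/(4N).$$
By Steps 1 and 2, $\sum_{i\in R\setminus Z}F_i\le3T/2$. Since $Nq_0=o(T)$, we obtain $\lambda\sum_{i\in R\setminus Z}T_i\le2T$.

Call a slot *depleted* if it begins with more than $\eta N$ links of $R\setminus Z$ below $q_0$. Then at most $2T/(\eta\mu)$ slots are depleted.

*Step 4: $\ell(t)$ is rarely small.*

Put $K=2\delta_bN\ge20k^2$, and define
$$\Psi(t)=\frac{((K-\ell(t))^+)^2}{2K},\qquad\omega(t)=\Big(1-\frac{\ell(t)}K\Big)^+,\qquad\Omega=\sum_{t<T}\omega(t).$$
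Let $G(t)\le k$ count the rim links that drop to $q_0$ by transmitting. Let $H(t)$ count the rim links that are at $q_0$ after the transmissions and then receive a packet. Since $\ell(t+1)=\ell(t)-G(t)+H(t)$,
$$\Psi(t+1)-\Psi(t)\le\omega(t)\big(G(t)-H(t)\big)+\frac{k^2+H(t)^2}{2K}.\tag{5}$$

We first bound the terms $\omega G$.

- A normal slot with $\omega(t)>0$ is $j$-sparse for every $j>b$. So $j(t)\le b$, and hence $G(t)\le b$.
- Bad slots contribute at most $T/2$ in total.
- Local slots contribute at most $|Z|(1+2\lambda T)\le T/10$, because a link needs an arrival between two drops to $q_0$.

Thus $\sum_t\omega(t)G(t)\le b\,\Omega+0.6T$.

Next, suppose that $\omega(t)>0$ and the slot is not depleted. Then at least $N-\eta N-|Z|-K-k\ge(1-2\eta)N$ rim links are exactly at $q_0$ after the transmissions. So $H(t)$ has conditional mean at least $(1-2\eta)\mu$. In every slot, the last term of (5) has conditional mean at most $3k^2/(2K)<0.1$.

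Sum (5), allowing $0.1T$ for the martingale fluctuation. Whp,
$$-\frac K2\le b\,\Omega+0.8T-(1-2\eta)\mu\Big(\Omega-\frac{2T}{\eta\mu}\Big).$$
Since $b\le(1-3\eta)\mu$, this gives $\Omega\le3T/(\eta^2\mu)$.

By (4), $\omega(t)>1/2$ in every regular slot that schedules the center. The center is therefore scheduled at most $6T/(\eta^2\mu)+T/(4k)\le\eta T/4$ times. ∎

### C. The Steady State

Lemma 4 applies only once the center is congested. Reaching congestion may be very unlikely, but leaving it is far less likely still.

**Proposition 2.** *Assume time-scale separation and the weights $\log(\alpha q)$. For every heuristic and every steady state,*
$$\Pr\{q_c>q_0^{(1-4\eta)\beta k}\}=1-o(1).$$

*Proof.* Apply Lemma 2 with $U=q_c$, $J=1$, $v_1=q_0^{b-2}$ and $v_2=q_0^{b-1}$. By Lemma 4, condition (i) holds with $\gamma=c_0/2$ and $\xi=1/2$.

For (ii), let $s=2q_0+v_1+2$. With probability at least $p=(\eta\lambda^N/2)^s$, the next $s$ slots are all regular and each brings a packet to every link of $\Gamma$. On this event $q_c$ never decreases. After $t$ of these slots, all but at most $2k$ rim links hold at least $t/2$ packets. So $\ell\ge\delta_bN$ once $t>2q_0$. By (4), the center is then not scheduled until $q_c>v_1$.

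Lemma 2 now gives
$$\Pr\{q_c\le v_1\}\le\exp\big(O(v_1)-\gamma v_2/2\big)=o(1).$$
Finally, $b-2\ge(1-4\eta)\mu$. ∎

## V. A Matching Lower Bound

One block network already gives an exponent close to $\rho\kappa$. To gain the factor $1/(1-\rho)$, we make many links pay this price separately, and then let one link compete with all of them.

**Proposition 3.** *For all $\rho,\zeta\in(0,1)$ there is $C$ with the following property. For every integer $\kappa\ge C$ there is a network with load at most $\rho$, at most $C\kappa$ links, and feasible sets of size at most $\kappa$, on which the following holds. Assume time-scale separation and the weights $\log(\alpha q)$. Then for all sufficiently large $q_0$, every heuristic and every steady state,*
$$\Pr\{\max_iq_i\ge q_0^{\theta}\}\ge\frac14,\qquad\text{where }\ \theta=\rho\kappa\,\max\Big\{1-\zeta,\ \frac1{500(1-\rho)}\Big\}.$$

*Proof.* Both cases use $g=\lfloor(\kappa-1)/k\rfloor$ copies of $\Gamma$, with no conflicts between copies, and a *hub* $h$ that conflicts with all other links. The parameters of $\Gamma$ will not depend on $\kappa$, so the number of links is $O(\kappa)$.

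Call a slot *typical* if it is regular and all $g$ centers exceed the bound of Proposition 2. A slot is typical with probability $1-o(1)$.

*Case 1: $\rho<0.998$.* By decreasing $\zeta$, we may assume that the maximum defining $\theta$ is $1-\zeta$. Choose $\beta=\rho-2\eta$, with $\eta$ so small that $(1-4\eta)\beta>(1-\zeta)\rho$. Give the hub rate $\eta$. The load is at most $\rho$.

If the hub transmits in a typical slot, then $\mathbf y\subseteq\{h\}$. Comparing $\mathbf y$ with the set of all centers gives
$$q_h\ge q_0^{(1-4\eta)\beta gk-o(1)}.$$
For large $\kappa$ this exceeds $q_0^\theta+2$. The hub transmits with probability $\eta$, so Lemma 1 gives $\Pr\{q_h\ge q_0^\theta\}=1-o(1)$.

*Case 2: $\epsilon=1-\rho\le1/500$.* Take $\beta=1/5$ and $\eta=1/100$, and let
$$r=\lfloor\rho/(40\epsilon)\rfloor\ge\rho/(44\epsilon).$$
Add *terminals* $a_1,\dots,a_r$ and *core links* $u_1,\dots,u_r$. Besides the conflicts with the hub, impose the following:

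- the core links conflict with one another;
- $a_j$ conflicts with $u_i$ for $i\ne j$;
- each terminal conflicts with every link of every copy of $\Gamma$.

Feasible sets have size at most $\max\{gk+1,r\}$, which is at most $\kappa$ for large $\kappa$. The arrival rates are
$$\lambda_h=\rho/2,\qquad\lambda_{u_j}=\rho/(2r),\qquad\lambda_{a_j}=\rho/(4r).$$
To serve them, give time $\rho/2$ to the hub and time $\rho/(4r)$ to each pair $\{u_j,a_j\}$. Give a further $\rho/(4r)$ to each $u_j$ together with the copies of $\Gamma$. The copies receive time $\rho/4\ge\beta+\eta$, so the load is at most $\rho$.

The hub and the core links form a clique. By Lemma 1, none of them transmits with probability exactly $\epsilon$. Two terminals can be scheduled together only on this event, and $\epsilon\le\lambda_{a_j}/10$. So with probability at least $0.9\lambda_{a_j}-o(1)$, the slot is typical, $a_j$ transmits, and no other terminal is scheduled.

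In such a slot $\mathbf y\subseteq\{a_j,u_j\}$. Removing $a_j$ from $\mathbf y$ and adding all centers gives a feasible subset of $L$. By regularity, $q_{a_j}\ge q_0^{0.192gk-o(1)}$.

Call a terminal *long* if its queue is at least $q_0^{0.191gk}$. By Lemma 1, each terminal is long with probability at least $0.9-o(1)$. By Markov's inequality, at least $r/2$ terminals are long with probability at least $0.8-o(1)$.

The hub transmits with probability at least $0.49$. So with probability greater than $1/4$, it transmits in a regular slot in which at least $r/2$ terminals are long. The long terminals form a feasible subset of $L$, and therefore
$$q_h\ge q_0^{0.19\,gk\,r/2}\ge q_0^{\rho\kappa/(500\epsilon)}$$
for large $\kappa$. ∎

**Remark 2.** In Case 2, $\Gamma$ is one fixed network. Thus for large $\kappa$, the exponent is at least an absolute constant times $n/(1-\rho)$. The lower bound uses time-scale separation only through (1). It therefore also holds if $\mathbf y(t)$ is an exact maximum-weight feasible subset of $L(t)$.

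**Remark 3.** The high power comes from the jump at the threshold: a link with one excess packet competes with the full weight $w_0$. Suppose that the weights are $\log(\alpha(q_i-q_0))$ instead. Applied to the excesses $(q_i-q_0)^+$, the proof of Proposition 1 gives (2) without the term $\rho\kappa w_0$. Under time-scale separation, the mean backlog is then at most $nq_0+O(1)$ for every heuristic.

## VI. Lower Bounds Without Time-Scale Separation

We now study the Q-CSMA procedure as it is specified in [1], with $W_0\ge2$ control mini-slots. Let $f$ be the weight function and put $z(q)=e^{f(q)}$.

---

**Q-CSMA Procedure (in Time Slot $t$)**

1. The links in $L(t)$ draw independent uniform backoff times in $\{0,\dots,W_0-1\}$. Those that announce themselves without a collision, and before any conflicting link, form the *decision schedule*.
2. If a link $i$ in the decision schedule conflicts with no link of $\mathbf y(t-1)$, it belongs to $\mathbf y(t)$ with probability $z(q_i)/(1+z(q_i))$. Otherwise it does not.
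3. Every other link of $L(t)$ keeps its state. Links outside $L(t)$ are not in $\mathbf y(t)$.

---

With Bernoulli arrivals, a link added by the heuristic cannot be in $L$ in the next slot, so Step 3 is unambiguous. Each maximal feasible subset of $L(t)$ is the decision schedule with probability at least $p_0=W_0^{-n}$. Indeed, it suffices that its links draw 0 and the others draw 1.

### A. A 34-Link Network

The Grötzsch graph has 11 vertices, contains no triangle, and is not 3-colorable. For each of its vertices $v$, create a *row* of three links $(v,1),(v,2),(v,3)$. Links in one row do not conflict. For each edge $vv'$ and each $i$, the links $(v,i)$ and $(v',i)$ do not conflict either, and we call them a *cross pair*. All other pairs conflict. A center $c$ conflicts with all 33 row links.

We use two properties. Each cross pair is a maximal feasible set, because there are no triangles. Every choice of one link per row contains a cross pair, because there is no proper 3-coloring.

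Row links have rate $1/22$ and the center has rate $1/2-\epsilon$. Serving the rows and the center in turn shows that the load is at most $1-\epsilon$. Define
$$V=q_c+\frac13\sum_{i\ne c}q_i,\qquad D=\sum_{v}\Big(q_0-\max_iq_{(v,i)}\Big)^+,\qquad U=V+8\epsilon q_c-176\epsilon D .$$
Arrivals add $1-\epsilon$ to $V$ per slot on average. A schedule removes at most 1 from $V$, and a cross pair removes at most $2/3$. The term $D$ records what the heuristic gains by serving rows ahead of time.

We assume $\epsilon\le1/2000$. Then $176\epsilon D\le q_0$, and $U$ changes by at most 13 per slot.

### B. A Drift Estimate

**Lemma 5.** *Let $f(q)$ be $\log(\alpha q)$ or $\log\log(q+e)$. There is $T_0$, depending only on $W_0$, with the following property. Suppose that $U(0)=u\ge100q_0$ and*
$$T_0\le T\le\min\{u/1000,\ z(u/20)/2\}.$$
*Put $\tau=\lfloor p_0T/100\rfloor$ and $\tau'=\lfloor\min\{\tau/60,\ z(q_0+\tau/60)/4\}\rfloor$. Suppose that $\sigma$ satisfies*
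$$56\epsilon\le\sigma\le\frac{p_0^2\,\tau'}{8(1+z(2u))}.\tag{6}$$
*Then, for every heuristic and every past, $U(T)-U(0)\ge M+\epsilon Y$ for random variables with*
$$\mathbb EM=0,\quad|M|\le13T,\quad\mathbb EM^2\le169T,\quad\mathbb EY\ge2T,\quad|Y|\le(400+8/\sigma)T .$$

*Proof.* Some link starts with at least $u/13$ packets, so it keeps at least $u/20$ during the $T$ slots. Also $q_c\le2u$ throughout. Among these slots, let $N_0$ count those with $\mathbf y=\emptyset$, and let $N_P$ count those in which $\mathbf x$ is a cross pair.

*Empty slots.* After a slot with $\mathbf y=\emptyset$, the link just mentioned joins $\mathbf y$ with probability at least $p_0/2$. It then stays to the end with probability at least $1/2$. So each such slot is the last one with probability at least $p_0/4$, and $\mathbb EN_0\le4/p_0$.

*Central slots.* Call slot $t$ *central* if $\mathbf y(t)=\{c\}$ and $D(t)=0$, and let $N_C$ count these slots. The center can join $\mathbf y$ only after a slot with $\mathbf y=\emptyset$, and $D$ cannot increase while it stays. So the central slots form at most $N_0+1$ intervals.

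Call a central slot $t<T-\tau$ *ripe* if every row has a link with at least $q_0+\tau/30$ packets. Let $N_R$ count the ripe slots. A central slot $t<T-\tau$ that follows $\tau$ central slots is ripe, unless some row link received fewer than $\tau/30$ packets during them. The probability of this exception tends to 0 as $T\to\infty$. Hence, for $T\ge T_0$,
$$\mathbb E[N_C-N_R]\le\tau(4/p_0+2)+T/25\le T/10.\tag{7}$$

*Waste after a ripe slot.* In a ripe slot $t$, both links of some cross pair have at least $q_0+\tau/30$ packets. Consider the following events in turn:

- $\mathbf y(t+1)=\emptyset$. This has conditional probability at least $p_0/(1+z(2u))$. The heuristic cannot serve the pair, since its links are in $L$.
- The pair is the decision schedule in slot $t+2$, and both links turn on. This has conditional probability at least $p_0/4$.
- Both links stay on for $\tau'$ slots. Their queues remain at least $q_0+\tau/60$, so this has conditional probability at least $1/2$.

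The intervals of $\tau'$ slots produced by different ripe slots are disjoint, because each begins just after a slot with $\mathbf y=\emptyset$. By (6),
$$\mathbb EN_P\ge\sigma\,\mathbb EN_R.\tag{8}$$

*Accounting.* A row's term in $D$ increases only if the heuristic serves that row while none of its links is in $L$. In that case either $\mathbf y=\emptyset$ or $\mathbf x$ is a cross pair. So transmissions add at most $2N_0+2N_P$ to $D$.

In each slot with $D>0$, mark a longest queue in one row whose term is positive. An arrival at the marked queue offsets one unit of $D$. Let $N_D$ count these slots.

The center transmits at most $N_C+N_D+N_0$ times. Collect the centered arrival terms in a martingale $M$, whose increments are at most 13 in absolute value. We obtain
$$U(T)-U(0)\ge M-\epsilon T+\frac{N_P}3+8\epsilon\Big(\big(\tfrac12-\epsilon\big)T-N_C-N_D-N_0\Big)+176\epsilon\Big(\frac{N_D}{22}-2N_0-2N_P\Big).$$
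The terms in $N_D$ cancel, and $1/3-352\epsilon\ge1/7\ge8\epsilon/\sigma$. So we may take
$$Y=2.9T+8N_P/\sigma-8N_C-360N_0 .$$
By (7) and (8), $\mathbb EY\ge2.1T-1440/p_0$, which is at least $2T$ for $T\ge T_0$. ∎

### C. Instability and Backlog

**Proposition 4.** *Run the hybrid protocol, without time-scale separation, on the 34-link network.*

*(a) Let $f(q)=\log(\alpha q)$, and let $\epsilon>0$ be small enough in terms of $\alpha$ and $W_0$. For every threshold, every heuristic and every initial state, the backlog tends to infinity almost surely.*

*(b) Let $f(q)=\log\log(q+e)$. There is $c_1>0$, depending only on $W_0$, such that the following holds for every sufficiently small $\epsilon>0$. For every heuristic, any steady state has backlog at least $q_0^{c_1/\epsilon}$ with probability $1-o(1)$ as $q_0\to\infty$.*

*Proof.* We always have $-q_0\le U\le2\sum_iq_i$. A slot in which all links receive a packet raises $U$ by at least 11.

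(a) Take $T=\lfloor u\min\{1/1000,\alpha/40\}\rfloor$. For large $u$, both $\tau'$ and $1+z(2u)$ are of order $u$. So for small $\epsilon$, (6) holds with a constant $\sigma=\sigma(\alpha,W_0)$.

Put $X=M+\epsilon Y$ and $C=400+8/\sigma$. For small $\epsilon$ we have $|X|\le u/2$, and so
$$\mathbb E\frac1{U(T)}\le\frac1u-\frac{\mathbb EX}{u^2}+\frac{2\,\mathbb EX^2}{u^3}\le\frac1u-\frac T{u^2}\Big(2\epsilon-\frac{676}u-\frac{\epsilon^2C^2}{250}\Big).$$
This is at most $1/u$ when $\epsilon$ is small and $u$ is large.

Fix a large $v$, and start with $U\ge2v$. Sampled at the ends of successive windows, $1/U$ is a positive supermartingale until a sampled value of $U$ falls below $v$. By optional stopping, this never happens with probability at least $1/2$. In that case $U\ge v/2$ at all times.

From any past, $U$ reaches $2v$ within a bounded number of slots with probability bounded away from zero. By Lévy's zero-one law, $\liminf U\ge v/2$ almost surely. Since $v$ is arbitrary, the claim follows.

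(b) Let $v_1=2q_0^{c_1/\epsilon}$, $v_2=v_1^2$ and $T=\lfloor\frac14\log v_1\rfloor$. For $v_1<u\le v_2$ and large $q_0$, the right side of (6) is at least
$$\frac{p_0^2}{24}\min\Big\{\frac{p_0}{25000},\ \frac{\epsilon}{10c_1}\Big\}.$$
Choose $c_1=p_0^2/13440$. For small $\epsilon$, Lemma 5 then applies with $\sigma=56\epsilon$. It gives $\mathbb E[U(T)-U(0)]\ge2\epsilon T$.

Since $|U(T)-U(0)|\le13T$ and $e^{-x}\le1-x+x^2$ for $|x|\le1$, condition (i) of Lemma 2 holds with
$$\gamma=\epsilon/(169T),\qquad\xi=\epsilon^2/169 .$$
Forcing arrivals at all links gives condition (ii) with $s=O(v_1)$ and $p=e^{-O(v_1)}$. As $\gamma v_2/v_1\to\infty$, Lemma 2 yields $\Pr\{U\le v_1\}=o(1)$. ∎

## VII. Conclusion

Under time-scale separation and the weights $\log(\alpha q)$, we have determined, up to a constant factor in the exponent, how the worst-case backlog of hybrid Q-CSMA grows with a large threshold. A better heuristic cannot remove this growth, whereas shifting the weights by the threshold makes it at most linear. Without time-scale separation, no heuristic or threshold makes the protocol throughput-optimal for the weights $\log(\alpha q)$.

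These results do not contradict the simulations in [1]. The block networks are very large, and congestion may take very long to develop from empty queues. Proposition 4 requires a load very close to capacity. We also do not claim that the greedy heuristic of [1] is stable by itself on our networks. The exact constant in the exponent at a fixed load remains open, as does a low-load version of Proposition 4.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $q_i^-$ be the queue length after the transmissions of a slot. By stationarity, the crossings between levels $l-1$ and $l$ balance:
$$\Pr\{i\text{ transmits},\ q_i=l\}=\lambda_i\Pr\{q_i^-=l-1\}.$$
Sum over all levels for the first claim. For the second, sum over levels at least $l$ and use $q_i^-\le q_i$. ∎

*Proof of Lemma 2.* Let $g(t)=\min\{1,e^{-\gamma(U(t)-v_1)}\}$. The conditional mean of $g(t+T)-g(t)$ is at most:

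- $0$, if $U(t)\le v_1$;
- $-\xi g(t)$, if $v_1<U(t)\le v_2$;
- $e^{-\gamma(v_2-v_1-JT)}$, if $U(t)>v_2$.

Its unconditional mean is zero, so
$$\Pr\{v_1<U\le v_1+J\}\le\xi^{-1}e^{-\gamma(v_2-v_1-J(T+1))}.$$
A path that crosses $v_1$ upward visits $(v_1,v_1+J]$. By (ii) and stationarity,
$$p\Pr\{U\le v_1\}\le s\Pr\{v_1<U\le v_1+J\}.$$
The two inequalities give the lemma. ∎

### B. Proof of Lemma 3

Fix a partition of $R$ into $k$-blocks. For $j=k-1,\dots,2$, include each $j$-subset independently with probability $C_jN^{1-j}$. Here $C_j$ is a constant chosen after $d_{j+1}$, so that for large $N$ every set of $\lceil\delta_jN\rceil$ elements contains at least $8N$ of these blocks on average.

By the Chernoff bound, such a set contains fewer than $4N$ of them with probability at most $e^{-N}$. There are at most $2^N$ sets. So with probability tending to 1 as $N\to\infty$, every such set contains at least $4N$ blocks of size $j$.

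The number of $j$-blocks through a given element has second moment at most $C_j+C_j^2$. Choose
$$d_j\ge\max\{d_{j+1},\ 4k(C_j+C_j^2)\}.$$
Delete every $j$-block that passes through an element lying in more than $d_j$ blocks of size $j$. The expected number deleted is at most $N/(4k)$. With probability at least $3/4$, at most $N$ blocks of each size are deleted.

A *short cycle* consists of $l\in\{2,3\}$ distinct elements and $l$ distinct blocks, where each block contains a different cyclically consecutive pair of the elements. Its blocks meet pairwise, so at most one belongs to the partition. A given pair lies in $O(1/N)$ random blocks on average. Hence the expected number of short cycles is
$$O(N^l\cdot N^{-l})+O(N^{l-1}\cdot N^{-(l-1)})=O(1).$$
Delete all random blocks that lie in short cycles. With probability tending to 1, this removes at most $N$ blocks.

With positive probability all these bounds hold, and then (a), (c) and (d) follow. For (b), take two elements of the set and a block containing both. If a third element lay outside this block, the blocks joining it to the first two would create a short cycle. ∎

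## References

[1] J. Ni, B. Tan, and R. Srikant. Q-CSMA: Queue-length based CSMA/CA algorithms for achieving maximum throughput and low delay in wireless networks. arXiv:0901.2333, 2009.

[2] L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Transactions on Automatic Control*, 37(12):1936–1948, 1992.

[3] L. Jiang and J. Walrand. A distributed CSMA algorithm for throughput and utility maximization in wireless networks. *IEEE/ACM Transactions on Networking*, 2010.

[4] S. Rajagopalan, D. Shah, and J. Shin. Network adiabatic theorem: An efficient randomized protocol for contention resolution. In *Proceedings of ACM SIGMETRICS/Performance*, 2009.

[5] J. Ghaderi and R. Srikant. On the design of efficient CSMA algorithms for wireless networks. arXiv:1003.1364, 2010.

[6] D. Shah, D. N. C. Tse, and J. N. Tsitsiklis. Hardness of low delay network scheduling. *IEEE Transactions on Information Theory*, 2011.

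[7] N. Bouman, S. C. Borst, and J. S. H. van Leeuwaarden. Delay performance and mixing times in random-access networks. arXiv:1305.3774, 2013.

[8] L. Jiang, M. Leconte, J. Ni, R. Srikant, and J. Walrand. Fast mixing of parallel Glauber dynamics and low-delay CSMA scheduling. arXiv:1008.0227, 2010.

[9] M. Lotfinezhad and P. Marbach. Throughput-optimal random access with order-optimal delay. arXiv:1009.5944, 2010.

[10] J. Ghaderi, S. Borst, and P. Whiting. Queue-based random-access algorithms: Fluid limits and stability issues. *Stochastic Systems*, 4(1):81–156, 2014.

[11] N. McKeown, A. Mekkittikul, V. Anantharam, and J. Walrand. Achieving 100% throughput in an input-queued switch. *IEEE Transactions on Communications*, 1999.

[12] P. Erdős and A. Hajnal. On chromatic number of graphs and set-systems. *Acta Mathematica Academiae Scientiarum Hungaricae*, 17:61–99, 1966.

[13] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14(3):502–525, 1982.
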